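# Bounding the Test Error of Support Point Pruning with One Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the test error bound of Gai and Zhang (2010) for the nearest neighbor classifier pruned to support points. The proof has two steps. First, a one-line inequality shows that an instance is classified correctly as long as its same-class support point is kept. Second, two leave-one-out errors never share that support point. This injection replaces the whole counting argument of the original proof. It also gives a stronger theorem, in which $2N_{support}-N_{self}$ is lowered to $N_{support}$. An example shows that the constant in the new bound is optimal.

## Introduction

A nearest neighbor (NN) classifier is often pruned to save storage and prediction time. Classical pruning methods keep a subset that still classifies the training data correctly (Hart 1968; Ritter et al. 1975). For prediction, one also needs to know how the size of the subset controls the error on new data.

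Gai and Zhang (2010) build a piecewise linear model on a pruning strategy in which every instance selects two *support points*, one from each class. Their main theorem (Theorem 2 there) states that

$$E\{p_{error}^{N-1}\}\le E\{2N_{support}(\mathcal D)-N_{self}(\mathcal D)\}/N. \tag{1}$$

Here $p_{error}^{N-1}$ is the test error probability of the pruned classifier learned from $N-1$ i.i.d. examples. For an i.i.d. sample $\mathcal D$ of size $N$, $N_{support}(\mathcal D)$ counts the support points and $N_{self}(\mathcal D)$ counts the instances that select themselves. Their proof, the only earlier one we know, sorts the instances into several groups and counts the leave-one-out errors group by group.

For support vector machines the corresponding argument is immediate: only a support vector can be a leave-one-out error (Vapnik and Chervonenkis 1974). The same reasoning covers every stable compression scheme with zero training error, where stable means that deleting unselected instances does not change the classifier (Bousquet et al. 2020; Hanneke and Kontorovich 2021). However, support point pruning is not stable, and an unselected instance can be a leave-one-out error. Is there nevertheless an equally direct proof of (1)?

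We obtain one by charging each error to the same-class support point that it selects. No support point is charged twice. This has two benefits. First, no groups have to be formed or counted, and $N_{self}$ drops out of the argument. Second, the bound improves to $E\{N_{support}(\mathcal D)\}/N$, the form known for support vector machines. No outside result is used in the proof.

We first define the strategy and state the theorems. Then we give two examples, compare with earlier arguments, and conclude. The appendix proves the test error bound.

## Sampling support points

Let $\mathcal D=((x_1,y_1),\dots,(x_N,y_N))$, with $x_i\in\mathbb R^d$ and $y_i\in\{+,-\}$. We refer to instances by their indices, and write $\mathcal D\setminus i$ for the sample with instance $i$ deleted and the other indices unchanged.

### Sampling strategy

Instance $i$ first selects its nearest instance of the other class,

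$$a(i)=\mathop{\arg\min}_{k:\ y_k\ne y_i}\|x_k-x_i\|. \tag{2}$$

It then selects an instance of its own class,

$$b(i)=\mathop{\arg\min}_{k:\ y_k=y_i}\ \frac{\|x_k-x_{a(i)}\|^2}{\langle x_i-x_{a(i)},\,x_k-x_{a(i)}\rangle}, \tag{3}$$

where only those $k$ with a positive denominator are candidates. These are equations (3) and (7) of Gai and Zhang (2010), without the factor $\|x_i-x_{a(i)}\|/2$, which does not affect the minimizer.

The *support points* are all the $a(i)$ and $b(i)$, and the *pruned classifier* is the NN rule on them. Let $N_b(\mathcal D)$ be the number of distinct values of $b$. Since $N_{self}(\mathcal D)$ counts the $i$ with $b(i)=i$,

$$N_{self}(\mathcal D)\le N_b(\mathcal D)\le N_{support}(\mathcal D). \tag{4}$$

The original description leaves three degenerate cases unspecified. We fix them as follows, so that the classifier is defined for every distribution.

- Ties go to the smallest index. Thus deleting a losing candidate never changes the winner, which the original proof also uses implicitly.
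- If $x_i=x_{a(i)}$, so that one location carries both labels, then (3) has no candidate and we set $b(i)=i$.
- A sample with only one class has no support points, and its classifier predicts that class.

All the geometry we need is in the next property.

**Property 1** *Suppose $x_i\ne x_{a(i)}$, which holds in particular when $b(i)\ne i$. Then the NN rule on any subset of $\mathcal D$ containing $b(i)$ gives $x_i$ the label $y_i$.*

To prove it, put $u=x_i-x_{a(i)}$ and $v=x_{b(i)}-x_{a(i)}$. In (3), $k=i$ is a candidate with value 1. So the winner has $\|v\|^2\le\langle u,v\rangle$ and $\langle u,v\rangle>0$, and

$$\|x_i-x_{b(i)}\|^2=\|u\|^2-2\langle u,v\rangle+\|v\|^2<\|u\|^2. \tag{5}$$

By (2), every instance of the other class is at distance at least $\|u\|$ from $x_i$, and the property follows.

### Training error and test error

If no location carries both labels, Property 1 applies to every instance, with the support points as the subset. (A one-class sample is classified correctly by definition.) This recovers the first theorem of Gai and Zhang.

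**Theorem 1** *If $x_i=x_j$ implies $y_i=y_j$, then the pruned classifier makes no error on $\mathcal D$.*

The test error bound needs no such hypothesis.

**Theorem 2** *Let $\mathcal D$ consist of $N\ge2$ i.i.d. examples from any distribution on $\mathbb R^d\times\{+,-\}$. Then*

$$E\{p_{error}^{N-1}\}\le\frac{E\{N_b(\mathcal D)\}}{N}\le\frac{E\{N_{support}(\mathcal D)\}}{N}\le\frac{E\{2N_{support}(\mathcal D)-N_{self}(\mathcal D)\}}{N}. \tag{6}$$

The two ends of (6) form the bound (1). See the appendix for the proof, which does not depend on the next section.

## Examples and comparison

### An error outside the support points

Take a negative instance $x_1=(0,0)$ and positive instances $x_2=(0,1)$, $x_3=(2,2)$, $x_4=(5,0)$. Table 1 lists their selections.

Table 1: A sample of four instances.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a(i)$ | 2 | 1 | 1 | 1 |
| $b(i)$ | 1 | 2 | 2 | 3 |
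| Leave-one-out error | yes | yes | no | yes |

Instance 4 is not a support point. Yet after its deletion only 1 and 2 are selected, and $x_4$ is misclassified because $\|x_4-x_1\|=5<\sqrt{26}=\|x_4-x_2\|$. So the strategy is not stable, and the support vector argument fails. The map $b$ still sends the three errors to three different support points. Here $N_b=N_{support}=3$, whereas $2N_{support}-N_{self}=4$.

### Optimality of the constant

Put mass $1/2$ on the origin, labeled negative, and mass $1/(2d)$ on each standard basis vector of $\mathbb R^d$, labeled positive. A basis vector absent from the training sample is at distance 1 from the origin and $\sqrt2$ from every positive training instance. It is therefore misclassified whenever the sample contains the origin. Also, by the tie rule, at most one copy of the origin is a support point. Hence

$$E\{p_{error}^{N-1}\}\ge\frac12\Big(1-\frac{N-1}{2d}-2^{-(N-1)}\Big),\qquad \frac{E\{N_{support}(\mathcal D)\}}N\le\frac12+\frac1N. \tag{7}$$

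With $d=N^2$ and $N\to\infty$, both right-hand sides tend to $1/2$. So no bound $c\,E\{N_{support}(\mathcal D)\}/N$ with a constant $c<1$ holds for all $d$ and $N$.

### Differences from earlier arguments

Three ingredients of our proof are known, and are reproved here to keep it self-contained.

- The identity between expected test error and expected leave-one-out error is due to Luntz and Brailovsky (1969).
- Inequality (5) appears in Gai and Zhang (2010), who argue from perpendicular bisectors. Flores-Velazco and Mount (2019) use the same minimization (3) in their Voronoi Selective Subset, and obtain the inequality by growing an empty ball. Their bounds concern the size of the subset rather than its test error.
- The deletion step is an idea of Gai and Zhang: if another instance also selects $b(i)$, then $b(i)$ is still selected after $i$ is removed.

Gai and Zhang apply the deletion step only when $i$ is not a support point, so they must write off every support point as a possible error. They divide each class into self-selecting support points, other support points, and the non-support points attached to each of these two kinds. The last group is divided again according to whether its members share their selection. The count gives $N_{support}$ possible errors among the support points and $N_{support}-N_{self}$ more outside them.

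What is new here is the observation that the deletion step needs only $i\ne b(i)$. Of any two instances with the same value of $b$, at least one meets this condition automatically. Looking at a single pair therefore replaces the entire partition and count. It also removes the extra $N_{support}-N_{self}$. On their horseshoe sample, with $N_{support}=127$ and $N_{self}=99$, the bound on the number of leave-one-out errors falls from 155 to at most 127.

## Conclusion

The leave-one-out errors of support point pruning need not be support points, but they inject into the support points. This fact proves the bound of Gai and Zhang and sharpens it to the expected fraction of retained instances.

## Appendix

**Proof of Theorem 2.** Let $M$ be the set of $i$ that are misclassified by the pruned classifier learned from $\mathcal D\setminus i$. Each $\mathcal D\setminus i$ is an i.i.d. sample of size $N-1$ independent of $(x_i,y_i)$, so $E\{|M|\}=N\,E\{p_{error}^{N-1}\}$. By (4), it suffices to show $|M|\le N_b(\mathcal D)$. If $\mathcal D$ has one class, $M$ is empty. Otherwise we show that $b$ is injective on $M$.

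Suppose $i\ne j$ and $b(i)=b(j)=s$, so that $y_i=y_j$. At least one of $i,j$ differs from $s$; say $i\ne s$. Delete $i$. The other class is untouched, so $a(j)$ does not change. Then $b(j)$ does not change either, since at most a losing candidate has been removed from (3). Thus $s=b(i)$ is a support point of $\mathcal D\setminus i$, and Property 1 gives $i\notin M$. Q.E.D.
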